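\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{times}
\usepackage[parfill]{parskip}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Dr}{\mathcal{D}_{\mathcal{R}}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\dg}{\mathrm{DualGap}}

\title{A Short Proof that Universal Mirror-Prox Adapts to Smoothness and Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the universal Mirror-Prox algorithm of Bach and Levy for monotone variational inequalities. We derive its four guarantees (smooth or non-smooth operator, exact or noisy oracle) from one elementary regret bound, for general norms and Bregman divergences. The inverse step-size grows exponentially in the total squared movement of the iterates, while the errors grow linearly in it, so a scalar maximization bounds the regret. Applying the same bound to the noise settles the stochastic case. The argument needs no bound on the oracle, and it reduces the price of a poor initial step-size from polynomial to logarithmic. Like the original proof, it uses a bound on the Bregman divergence, which the original statement leaves out. We show that the statement is false without such a bound, and that a known stabilization step makes the bound unnecessary.
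\end{abstract}

\section{Introduction}

Convex minimization and convex-concave games are both instances of the variational inequality problem: given a compact convex set $\K\subset\reals^d$ and a monotone operator $F:\K\to\reals^d$, find $x^*\in\K$ such that $F(x^*)\cdot(x^*-x)\leq 0$ for all $x\in\K$. Mirror-Prox \citep{nemirovski2004,juditsky2011} solves this problem at the optimal rate when its step-size is tuned to the smoothness of $F$ and to the noise in its evaluations.

\citet{bach2019} gave a step-size rule that needs neither quantity. Its inputs are a diameter $D$ and a number $G_0>0$. Suppose that $F$ and its estimates are bounded by $G$, and let $\alpha=\max\{G/G_0,G_0/G\}$. Their main result bounds the expected duality gap after $T\geq2$ rounds as follows.
\begin{itemize}
\item Without smoothness, with or without noise (their Theorems 3.2 and 4.1), the gap is
\begin{equation}\label{eq:BLnonsmooth}
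O\big(\alpha GD\sqrt{\log T}/\sqrt{T}\big).
\end{equation}
\item If $F$ is $L$-Lipschitz and the noise has variance $\sigma^2\geq0$ (their Theorems 3.1 and 4.2), the gap is
\begin{equation}\label{eq:BLsmooth}
O\Big(\frac{\alpha GD+\alpha^2LD^2+LD^2\log(LD/G_0)}{T}+\frac{\alpha\sigma D\sqrt{\log T}}{\sqrt T}\Big).
\end{equation}
\end{itemize}
The original proof treats the four cases in turn. Beyond the basic Mirror-Prox inequality, it uses a bound on the normalized steps, five lemmas on numerical sums, a split of the rounds at the time the step-size falls below $1/(2L)$, and a martingale inequality obtained from the duality between strong convexity and smoothness.

Our contributions are these:
\begin{itemize}
\item We prove \eqref{eq:BLnonsmooth} and \eqref{eq:BLsmooth} together, for the same algorithm, without any of these additional tools. The whole proof is Lemma~\ref{lem:regret}, applied twice.
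\item The resulting bound (Theorem~\ref{thm:main}) is stronger. It does not involve $G$, and bounded variance suffices.
\item We settle what $D$ must be. Bach and Levy define $D^2$ as the range of the mirror map, but their proof uses it as a bound on the Bregman divergence. We cover the second meaning for every mirror map, and the first for the Euclidean one. For general mirror maps the first meaning makes the claim false (Proposition~\ref{prop:counter}), and our proof recovers it once a stabilization step is added (Proposition~\ref{prop:stable}). The main proof does not depend on these two propositions.
\end{itemize}

\paragraph{Related work.}
Mirror-Prox extends the extragradient method of \citet{korpelevich1976}. The one-round inequality from which we start is due to \citet{nemirovski2004}, and its online form to \citet{chiang2012} and \citet{rakhlin2013}.

The analysis closest to ours is that of \citet{ene2021}, who study per-coordinate versions of the Bach--Levy rule. They write the rule multiplicatively, and they control the ratio of consecutive step-sizes by the diameter instead of by $G$. The two estimates in Eq.~\eqref{eq:growth} below are essentially theirs, as is the idea of weighing the logarithm of the inverse step-size against a negative linear term. They treat smooth and non-smooth problems separately, and for variational inequalities they omit the stochastic proof. \citet{babanezhad2020} analyze rules built from Bregman divergences, also case by case, and rely on the martingale inequality of Bach and Levy. What we add is a single regret bound for arbitrary sequences, which replaces the case distinction, the split of the rounds and the martingale inequality.

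Other step-size rules avoid the logarithmic factors. \citet{ene2022} use differences of operator values. \citet{klimza2024} and \citet{chakraborty2026} use balance equations in Euclidean norms, and the latter cover all regimes in one theorem. These results concern different algorithms and do not imply the guarantees of the Bach--Levy rule. We share with \citet{chakraborty2026}, and with \citet{rodomanov2024} before them, the use of a free parameter that appears only in the analysis.

To handle a comparator that depends on the noise, we follow \citet{nemirovski2009} and \citet{juditsky2011} and introduce an auxiliary sequence driven by the noise. \citet{rakhlin2017} develop the general principle that regret bounds yield martingale bounds. Finally, \citet{orabona2018} showed that mirror descent with varying step-sizes can have linear regret against an adversary when the divergence is unbounded, and \citet{fang2020} repaired this by stabilization. Our counterexample produces the same failure with a fixed affine monotone operator.

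\section{Variational Inequalities and Gap Functions}\label{sec:setting}

\paragraph{Preliminaries.}
Fix a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. The mirror map $\R:\K\to\reals$ is differentiable\footnote{As usual, it suffices that $\R$ be continuous, and differentiable at every point that minimizes $\R$ plus a linear function over $\K$. Only such points occur as second arguments of $\Dr$. This allows the entropy in Proposition~\ref{prop:stable}.} and $1$-strongly convex, so that
\[
\Dr(x,y):=\R(x)-\R(y)-\nabla\R(y)\cdot(x-y)\geq\tfrac12\|x-y\|^2 .
\]
We write $y_0$ for the minimizer of $\R$ over $\K$. All constants hidden by $O(\cdot)$ are absolute.

\paragraph{Gap functions.}
We measure accuracy as \citet{bach2019} do. Let $\Delta:\K\times\K\to\reals$ be convex in its first argument and satisfy $\Delta(x,y)\leq F(x)\cdot(x-y)$, and put $\dg(x)=\sup_{y\in\K}\Delta(x,y)$. For minimizing a convex function $f$, one takes $F=\nabla f$ and $\Delta(x,y)=f(x)-f(y)$. For a convex-concave game $\phi(u,v)$, one takes $F=(\nabla_u\phi,-\nabla_v\phi)$ and $\Delta((u,v),(u',v'))=\phi(u,v')-\phi(u',v)$. We use $\Delta$ only through Jensen's inequality: the average $\bar x_T$ of $x_1,\dots,x_T\in\K$ satisfies
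\begin{equation}\label{eq:gap}
T\cdot\dg(\bar x_T)\leq\max_{x\in\K}\sum_{t=1}^TF(x_t)\cdot(x_t-x).
\end{equation}

\paragraph{The diameter.}
Outside the appendix, $D>0$ is any number such that
\begin{equation}\label{eq:diam}
\Dr(x,y)\leq 4D^2\qquad\forall x,y\in\K .
\end{equation}
In particular $\|x-y\|^2\leq8D^2$. The Bregman diameter $D^2=\sup\Dr$ qualifies whenever it is finite. For $\R=\frac12\|\cdot\|_2^2$, so does the range $D^2=\max\R-\min\R$, because $\frac12\|x-y_0\|_2^2\leq\R(x)-\R(y_0)\leq D^2$ for all $x\in\K$.

Bach and Levy take $D^2$ to be the range for every $\R$. However, the proof of their Lemma 3.1 uses $\Dr(x,y_t)\leq D^2$ at every iterate $y_t$, and the range guarantees this only at $y_0$. Appendix~\ref{app:diam} shows that a condition such as \eqref{eq:diam} is needed.

\section{Universal Mirror-Prox}

We first bound the regret of the Bach--Levy rule on arbitrary sequences, and then apply the bound to variational inequalities.

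\subsection{Optimistic OGD with the Adaptive Step-Size}

In round $t$ a learner sees a hint $M_t\in\reals^d$, plays $x_t$, and then sees a loss vector $g_t\in\reals^d$. Optimistic online gradient descent (OGD) starts from $y_0$ and sets
\begin{equation}\label{eq:ogd}
x_t=\argmin_{x\in\K}\ M_t\cdot x+\gamma_t\Dr(x,y_{t-1}),\qquad
y_t=\argmin_{x\in\K}\ g_t\cdot x+\gamma_t\Dr(x,y_{t-1}),
\end{equation}
where $\gamma_t=1/\eta_t$ is the inverse step-size. Define the movement $s_t\geq0$ by
\[
s_t^2=\|x_t-y_t\|^2+\|x_t-y_{t-1}\|^2 .
\]
The rule of Bach and Levy is $\eta_t=D\big(G_0^2+\sum_{\tau<t}s_\tau^2/(5\eta_\tau^2)\big)^{-1/2}$, or equivalently
\begin{equation}\label{eq:rule}
\gamma_1=G_0/D,\qquad \gamma_{t+1}=\gamma_t\sqrt{1+s_t^2/(5D^2)} .
\end{equation}

\paragraph{Intuition.}
Let $S=\sum_ts_t^2$. Inaccurate hints cost an amount linear in $S$. The standard analysis also leaves a negative term $-D^2\gamma_{T+1}$ to spare, and by Eq.~\eqref{eq:rule} this term is exponential in $S$. A linear function minus an exponential is bounded above. We therefore never need to know how large $S$ is, or whether the step-size ever becomes small.

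\begin{lemma}\label{lem:regret}
Run \eqref{eq:ogd}--\eqref{eq:rule} on any hints and losses. Suppose that $\|g_t-M_t\|_*\leq L\|x_t-y_{t-1}\|+\xi_t$ for all $t$, where $L,\xi_t\geq0$. Then for every $\lambda\geq\max\{G_0,LD\}$ and every $x\in\K$,
\[
\sum_{t=1}^Tg_t\cdot(x_t-x)\leq 50\lambda D\log\frac{50\lambda}{G_0}+\frac{D}{4\lambda}\sum_{t=1}^T\xi_t^2 .
\]
\end{lemma}

\begin{proof}
The first-order optimality conditions for $x_t$ and $y_t$, and then the hypothesis with Young's inequality, give
\begin{align*}
M_t\cdot(x_t-y_t)&\leq\gamma_t\big[\Dr(y_t,y_{t-1})-\Dr(y_t,x_t)-\Dr(x_t,y_{t-1})\big],\\
g_t\cdot(y_t-x)&\leq\gamma_t\big[\Dr(x,y_{t-1})-\Dr(x,y_t)-\Dr(y_t,y_{t-1})\big],\\
(g_t-M_t)\cdot(x_t-y_t)&\leq(Ls_t+\xi_t)s_t\leq\frac{2\lambda}{D}s_t^2+\frac{D}{4\lambda}\xi_t^2 .
\end{align*}
Add the three lines, use $\Dr(y_t,x_t)+\Dr(x_t,y_{t-1})\geq s_t^2/2$, and sum over $t\leq T$:
\begin{equation}\label{eq:basic}
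\sum_tg_t\cdot(x_t-x)\leq
\underbrace{\sum_t\gamma_t\big[\Dr(x,y_{t-1})-\Dr(x,y_t)\big]}_{\rm(A)}
-\underbrace{\sum_t\frac{\gamma_ts_t^2}{2}}_{\rm(B)}
+\underbrace{\frac{2\lambda}{D}\sum_ts_t^2}_{\rm(C)}
+\frac{D}{4\lambda}\sum_t\xi_t^2 .
\end{equation}
For $0\leq v\leq16/5$ we have $e^{v/5}\leq\sqrt{1+v}\leq1+v/2$. Indeed, the left inequality compares a convex function with a concave one, and it holds at both endpoints since $e^{16/25}<2$. As $s_t^2\leq16D^2$, Eq.~\eqref{eq:rule} yields
\begin{equation}\label{eq:growth}
\exp\Big(\frac{s_t^2}{25D^2}\Big)\leq\frac{\gamma_{t+1}}{\gamma_t}\leq1+\frac{s_t^2}{10D^2}.
\end{equation}
Each of the three sums now telescopes. Summation by parts with \eqref{eq:diam}, the right half of \eqref{eq:growth}, and its left half give, respectively,
\[
{\rm(A)}\leq4D^2\gamma_{T+1},\qquad
{\rm(B)}\geq5D^2(\gamma_{T+1}-\gamma_1),\qquad
{\rm(C)}\leq50\lambda D\log(\gamma_{T+1}/\gamma_1).
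\]
Writing $\gamma_{T+1}=\gamma_1e^u$, we get
\[
{\rm(A)}-{\rm(B)}+{\rm(C)}\leq D\big(5G_0+50\lambda u-G_0e^u\big).
\]
The right side is largest when $G_0e^u=50\lambda$. Since $5G_0\leq50\lambda$, it is at most $50\lambda D\log(50\lambda/G_0)$.
\end{proof}

\subsection{Solving Variational Inequalities}

Universal Mirror-Prox (Alg.~\ref{alg:ump}) obtains its hints and losses from an oracle $\tilde F$ for $F$.

\begin{algorithm}[h]
\caption{Universal Mirror-Prox \citep{bach2019}}\label{alg:ump}
\begin{algorithmic}
\STATE \textbf{Input:} $T$, $D$, $G_0$. Start from $y_0=\argmin_{x\in\K}\R(x)$ and $\gamma_1=G_0/D$.
\FOR{$t=1,\dots,T$}
\STATE Query $M_t=\tilde F(y_{t-1})$ and compute $x_t$ by Eq.~\eqref{eq:ogd}.
\STATE Query $g_t=\tilde F(x_t)$ and compute $y_t$ by Eq.~\eqref{eq:ogd}.
\STATE Compute $\gamma_{t+1}$ by Eq.~\eqref{eq:rule}.
\ENDFOR
\STATE \textbf{Output:} $\bar x_T=\frac1T\sum_{t=1}^Tx_t$.
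\end{algorithmic}
\end{algorithm}

\paragraph{Guarantees.}
With an exact oracle, the fast rate follows at once.

\begin{theorem}\label{thm:smooth}
Let $F$ be $L$-Lipschitz, let $\tilde F=F$, and put $\lambda=\max\{G_0,LD\}$. Then Alg.~\ref{alg:ump} satisfies
\[
\dg(\bar x_T)\leq\frac{50\lambda D}{T}\log\frac{50\lambda}{G_0}.
\]
\end{theorem}
\begin{proof}
Apply Eq.~\eqref{eq:gap} and Lemma~\ref{lem:regret} with $\xi_t=0$.
\end{proof}

Non-smoothness and noise both enter through $\xi_t$, so we treat them together in the next section.

\section{Stochastic Setting}

\paragraph{Setting.}
Conditionally on everything that precedes a query at $x$, we assume that the answer $\tilde F(x)$ has mean $F(x)$ and that $\|\tilde F(x)-F(x)\|_*^2$ has mean at most $\sigma^2$. An exact oracle has $\sigma=0$. Following \citet{juditsky2011}, we describe $F$ by two constants $L,H\geq0$ such that
\begin{equation}\label{eq:LH}
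\|F(x)-F(y)\|_*\leq L\|x-y\|+H\qquad\forall x,y\in\K .
\end{equation}
The algorithm is given none of $L$, $H$ and $\sigma$.

\begin{theorem}\label{thm:main}
Let $N=H+\sigma$ and $\ell=\log(e+N\sqrt T/G_0)$. For every $G_0>0$ and $T\geq1$, Alg.~\ref{alg:ump} satisfies
\[
\E\big[\dg(\bar x_T)\big]\leq O\Big(\frac{G_0D+LD^2\log(e+LD/G_0)}{T}+\frac{ND\sqrt\ell}{\sqrt T}\Big).
\]
\end{theorem}

\begin{proof}
Let $\zeta_t=F(x_t)-g_t$. For the analysis only, run a second copy of \eqref{eq:ogd}--\eqref{eq:rule} with losses $\zeta_t$ and zero hints, and call its plays $x'_t$. For every $x\in\K$,
\[
\sum_tF(x_t)\cdot(x_t-x)=\sum_tg_t\cdot(x_t-x)+\sum_t\zeta_t\cdot(x'_t-x)+\sum_t\zeta_t\cdot(x_t-x'_t).
\]
The last sum does not involve $x$. It has mean zero, because $x_t$ and $x'_t$ are determined before $g_t$ is drawn. Lemma~\ref{lem:regret} bounds the other two sums, on every sample path and for all $x$ at once. For the first, take
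\[
\xi_t=H+\|\zeta_t\|_*+\|M_t-F(y_{t-1})\|_* ,
\]
so that $\E\xi_t^2\leq(H+2\sigma)^2\leq4N^2$. For the second, take $\xi_t=\|\zeta_t\|_*$, so that $\E\xi_t^2\leq N^2$. By Eq.~\eqref{eq:gap}, every constant $\lambda\geq\max\{G_0,LD\}$ therefore satisfies
\[
\E\big[\dg(\bar x_T)\big]\leq\frac{100\lambda D}{T}\log\frac{50\lambda}{G_0}+\frac{5DN^2}{4\lambda}.
\]
Choose $\lambda=\max\{G_0,\,LD,\,N\sqrt{T/\ell}\}$. The second term is at most $\frac54ND\sqrt{\ell/T}$. For the three possible values of $\lambda$, the logarithm in the first term is at most $5$, $5\log(e+LD/G_0)$ and $5\ell$, respectively. These give the three terms of the claim.
\end{proof}

\paragraph{Recovering the four original bounds.}
Suppose that $F$ and $\tilde F$ are bounded by $G$ and that $T\geq2$. We may assume $\sigma\leq2G$. Take $(L,H)=(0,2G)$ in the non-smooth case and $H=0$ in the smooth case. In both cases $N\leq4G$ and $G_0\leq\alpha G$, and
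\[
\ell\leq\log(e+4\alpha\sqrt T)=O(\alpha^2\log T).
\]
This gives \eqref{eq:BLnonsmooth}. It also gives \eqref{eq:BLsmooth}, with no need for the term $\alpha^2LD^2$. The $e$ inside our logarithm is harmless: with $a=LD/G_0$, the inequalities $a\log(e+a)\leq a\log a+e$ and $a\log a\geq-1/e$ imply $1+a\log(e+a)\leq6(1+a\log a)$.

\section{Conclusion}

The adaptivity of universal Mirror-Prox comes from one regret bound that holds for all large enough $\lambda$ simultaneously. The smoothness and the noise only determine which $\lambda$ to substitute. Other classes of operators can be handled by the same substitution. For example, if $\|F(x)-F(y)\|_*\leq L_\nu\|x-y\|^\nu$ with $\nu\in[0,1]$, then \eqref{eq:LH} holds with $L=L_\nu\rho^{\nu-1}$ and $H=L_\nu\rho^\nu$ for every $\rho>0$. Taking $\rho=D/\sqrt T$ in Theorem~\ref{thm:main} gives the rate $G_0D/T+L_\nu D^{1+\nu}T^{-(1+\nu)/2}+\sigma D/\sqrt T$, up to logarithms. We have not determined whether the factor $\sqrt{\log T}$ is necessary for this step-size rule.

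\begin{thebibliography}{99}

\bibitem[Babanezhad and Lacoste-Julien(2020)]{babanezhad2020}
R.~Babanezhad and S.~Lacoste-Julien. Geometry-aware universal mirror-prox. arXiv:2011.11203, 2020.

\bibitem[Bach and Levy(2019)]{bach2019}
F.~Bach and K.~Y. Levy. A universal algorithm for variational inequalities adaptive to smoothness and noise. In \emph{COLT}, 2019. Numbering refers to arXiv:1902.01637.

\bibitem[Chakraborty et~al.(2026)]{chakraborty2026}
A.~Chakraborty, A.~Rodomanov, S.~U. Stich, and A.~Nedi\'c. Universal extra-gradient method for stochastic variational inequalities. arXiv:2611.29407, 2026.

\bibitem[Chiang et~al.(2012)]{chiang2012}
C.-K. Chiang, T.~Yang, C.-J. Lee, M.~Mahdavi, C.-J. Lu, R.~Jin, and S.~Zhu. Online optimization with gradual variations. In \emph{COLT}, 2012.

\bibitem[Ene and Nguyen(2022)]{ene2022}
A.~Ene and H.~L. Nguyen. Adaptive and universal algorithms for variational inequalities with optimal convergence. In \emph{AAAI}, 2022. arXiv:2010.07799.

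\bibitem[Ene et~al.(2021)]{ene2021}
A.~Ene, H.~L. Nguyen, and A.~Vladu. Adaptive gradient methods for constrained convex optimization and variational inequalities. In \emph{AAAI}, 2021. arXiv:2007.08840.

\bibitem[Fang et~al.(2020)]{fang2020}
H.~Fang, N.~J.~A. Harvey, V.~S. Portella, and M.~P. Friedlander. Online mirror descent and dual averaging: keeping pace in the dynamic case. In \emph{ICML}, 2020. arXiv:2006.02585.

\bibitem[Juditsky et~al.(2011)]{juditsky2011}
A.~Juditsky, A.~Nemirovski, and C.~Tauvel. Solving variational inequalities with stochastic mirror-prox algorithm. \emph{Stochastic Systems}, 1(1):17--58, 2011.

\bibitem[Klimza et~al.(2024)]{klimza2024}
A.~Klimza, A.~Gasnikov, F.~Stonyakin, and M.~Alkousa. Universal methods for variational inequalities: deterministic and stochastic cases. arXiv:2407.17519, 2024.

\bibitem[Korpelevich(1976)]{korpelevich1976}
G.~M. Korpelevich. The extragradient method for finding saddle points and other problems. \emph{Ekonomika i Matematicheskie Metody}, 12:747--756, 1976.

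\bibitem[Nemirovski(2004)]{nemirovski2004}
A.~Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. \emph{SIAM Journal on Optimization}, 15(1):229--251, 2004.

\bibitem[Nemirovski et~al.(2009)]{nemirovski2009}
A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro. Robust stochastic approximation approach to stochastic programming. \emph{SIAM Journal on Optimization}, 19(4):1574--1609, 2009.

\bibitem[Orabona and P\'al(2018)]{orabona2018}
F.~Orabona and D.~P\'al. Scale-free online learning. \emph{Theoretical Computer Science}, 716:50--69, 2018. arXiv:1601.01974.

\bibitem[Rakhlin and Sridharan(2013)]{rakhlin2013}
A.~Rakhlin and K.~Sridharan. Optimization, learning, and games with predictable sequences. In \emph{NIPS}, 2013.

\bibitem[Rakhlin and Sridharan(2017)]{rakhlin2017}
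A.~Rakhlin and K.~Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. In \emph{COLT}, 2017.

\bibitem[Rodomanov et~al.(2024)]{rodomanov2024}
A.~Rodomanov, X.~Jiang, and S.~U. Stich. Universality of AdaGrad stepsizes for stochastic optimization: inexact oracle, acceleration and variance reduction. arXiv:2406.06398, 2024.

\end{thebibliography}

\appendix

\section{The Role of the Diameter (Section~\ref{sec:setting})}\label{app:diam}

In this appendix $D^2=\max\R-\min\R$, and we do not assume Eq.~\eqref{eq:diam}. We show that our proof still applies after one change to the algorithm, and that without a change the bounds fail.

\subsection{Arbitrary Mirror Maps}

We use the dual stabilization of \citet{fang2020}. Let $\hat y_0=y_0$. In round $t$, replace $y_{t-1}$ by $\hat y_{t-1}$ in the first query, in Eq.~\eqref{eq:ogd} and in $s_t$. At the end of the round, set
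\[
\hat y_t=\argmin_{x\in\K}\psi_t(x),\qquad\text{where}\quad\psi_t(x)=\gamma_t\Dr(x,y_t)+(\gamma_{t+1}-\gamma_t)\Dr(x,y_0).
\]

\begin{proposition}\label{prop:stable}
With this change, Lemma~\ref{lem:regret} (with $\hat y_{t-1}$ in its hypothesis) and Theorems~\ref{thm:smooth} and~\ref{thm:main} hold for every mirror map, with $D^2=\max\R-\min\R$.
\end{proposition}

\begin{proof}
Eq.~\eqref{eq:diam} was used only to get $s_t^2\leq16D^2$ and to bound (A). Optimality of $y_0$ gives
\[
\tfrac12\|x-y_0\|^2\leq\Dr(x,y_0)\leq\R(x)-\R(y_0)\leq D^2,
\]
so $s_t^2\leq16D^2$ still holds. The function $\psi_t$ is non-negative and differs from $\gamma_{t+1}\R$ by an affine function. Optimality of $\hat y_t$ thus gives
\[
\gamma_{t+1}\Dr(x,\hat y_t)\leq\psi_t(x)-\psi_t(\hat y_t)\leq\gamma_t\Dr(x,y_t)+(\gamma_{t+1}-\gamma_t)D^2 .
\]
Summing over $t$, we get ${\rm(A)}=\sum_t\gamma_t[\Dr(x,\hat y_{t-1})-\Dr(x,y_t)]\leq D^2\gamma_{T+1}$.
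\end{proof}

\subsection{The Range Does Not Suffice for the Unchanged Algorithm}

\begin{proposition}\label{prop:counter}
For every sufficiently large $T$ divisible by $4$, there are a convex-concave game in Euclidean $\reals^3$ with $L=3$ and $G=4$, and a continuously differentiable mirror map with range $D^2\in[3/2,3]$, such that Alg.~\ref{alg:ump} with $G_0=D$ and an exact oracle has $\dg(\bar x_T)\geq1/200$.
\end{proposition}

Here $\alpha\leq4$, so both \eqref{eq:BLnonsmooth} and \eqref{eq:BLsmooth} fail. In the construction, a coordinate $z$ drifts slowly, and an unstable coordinate $w$ makes the step-size drop halfway through the run. The maximizing player $p$ responds to the step-size-weighted average of $z$, which stays below a threshold $c$. The uniform average of $z$ ends up above $c$.

\begin{proof}
Let $T=4n$. For parameters $\theta,c\in[0,1]$ and $\delta\in(0,1]$, let $\K=[0,1]\times[-1,1]\times[-\sqrt\delta,1]$ and
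\[
\phi(z,w;p)=-\frac zT+\frac32w^2+p(z-c),\qquad
\R(z,w,p)=\frac{z^2+(w-\theta)^2+\max\{p,0\}^2}{2}+\frac{\min\{p,0\}^2}{2\delta}.
\]
The pair $(z,w)$ minimizes and $p$ maximizes. The operator $F=(p-1/T,\,3w,\,c-z)$ is $3$-Lipschitz and bounded by $4$. Also $y_0=(0,\theta,0)$, $D^2=1+(1+\theta)^2/2$ and $\eta_1=1$.

Write $p=\delta q$. A proximal step with vector $v$ and step-size $\eta$ acts as a projected gradient step on $z$ and $w$. It sends $q$ to $q-\eta v_3$, provided both values of $q$ lie in $[-\delta^{-1/2},0]$. Consider the recursion given by these formulas and Eq.~\eqref{eq:rule}, with the proviso ignored. It makes sense for $\delta=0$ too, and its first $T$ iterates are continuous in $(\delta,\theta)$. We study it at $\delta=0$ and check the proviso at the end.

At $\delta=0$ we have $p=0$ throughout, so $z$, $w$ and the step-sizes do not depend on $c$. The iterates are $x_t=(z_t,w'_t,0)$ and $y_t=(z_t,w_t,0)$, where $z_t=\frac1T\sum_{\tau\leq t}\eta_\tau$. Since $s_t^2\leq9\leq16D^2$, Eq.~\eqref{eq:growth} applies.

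\paragraph{Choosing $\theta$.}
Suppose that $\eta_{2n+1}\geq2/3$. For $t\leq2n$ we then have $3\eta_t\in[2,3]$. By induction $w_{t-1}\in[0,1]$, and
\[
-2w_{t-1}\leq w'_t\leq-w_{t-1},\qquad w_t\geq\min\{1,3w_{t-1}\},\qquad w_t^2\leq s_t^2\leq18w_t^2+T^{-2}.
\]
So $w_t$ is non-decreasing up to time $2n$, and the left half of \eqref{eq:growth} gives
\begin{equation}\label{eq:wn}
nw_n^2\leq\sum_{t\leq2n}s_t^2\leq25D^2\log(3/2)<31 .
\end{equation}
For $\theta=1$ and $n\geq31$ this is impossible, so in that case $\eta_{2n+1}<2/3$. For $\theta=0$ we have $s_t\leq1/T$ for all $t$, and the right half of \eqref{eq:growth} gives $\eta_{2n+1}\geq e^{-1/T}>2/3$. By continuity we may fix $\theta$ with $\eta_{2n+1}=2/3$.

For this $\theta$ and large $n$, Eq.~\eqref{eq:wn} gives $w_n^2<31/n<1$. Hence $w_t\leq3^{t-n}w_n$ for $t\leq n$, and $\sum_{t\leq n}s_t^2=O(1/n)$. By the right half of \eqref{eq:growth}, $\eta_t\geq11/12$ for all $t\leq n$ once $n$ is large.

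\paragraph{Choosing $c$.}
Let $\bar z=\frac1T\sum_tz_t$. Since $\sum_{t=1}^T(2n+1-t)>0$,
\[
\bar z-\frac{z_T}{2}=\frac1{T^2}\sum_{t=1}^T(2n+1-t)\eta_t\geq\frac1{T^2}\sum_{t=1}^T(2n+1-t)\Big(\eta_t-\frac23\Big)\geq\frac1{64}.
\]
The last step holds because every summand is non-negative and each of the first $n$ is at least $n/4$. Set $c=z_T/2+1/128$, so that $\bar z-c\geq1/128$.

Using $\eta_\tau=T(z_\tau-z_{\tau-1})\leq1$, we find that for $T>64$ and $1\leq t\leq T$ the $q$-coordinate of $y_t$ is
\[
q_t=\sum_{\tau\leq t}\eta_\tau(z_\tau-c)\leq Tz_t\Big(\frac{z_t}{2}+\frac1{2T}-c\Big)<0 .
\]
The $q$-coordinate of $x_t$ is $q_{t-1}+\eta_t(z_{t-1}-c)\leq q_t<0$.

\paragraph{Choosing $\delta$.}
Keep $T$, $\theta$ and $c$ fixed. By continuity, for small $\delta>0$ these $2T$ values of $q$ all lie in $(-\delta^{-1/2},0)$. The proviso then holds, so the recursion is exactly Alg.~\ref{alg:ump}. Its output $\bar x_T=(\bar z_\delta,\bar w_\delta,\bar p_\delta)$ satisfies
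\[
\dg(\bar x_T)\geq\phi(\bar z_\delta,\bar w_\delta;1)-\phi(\bar z_\delta,\bar w_\delta;\bar p_\delta)=(1-\bar p_\delta)(\bar z_\delta-c).
\]
As $\delta\to0$ the right side tends to $\bar z-c\geq1/128$, so it exceeds $1/200$ for small $\delta$.
\end{proof}

\end{document}
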